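# Universal Graph Neural Networks of Logarithmic Order from a Constant Number of Random Bits per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant and equivariant Graph Neural Networks (GNN) are universal only when their hidden tensors have an order proportional to the number $n$ of nodes. The usual remedy is to give each node a random identifier, which takes about $2\log n$ bits per node. We prove that identifiers are not needed. If every node carries an independent attribute with $b$ bits of min-entropy, and $b$ exceeds an absolute constant, then networks of order $O(1+(\log n)/b)$ are universal with high probability on *every* weighted graph. A constant number of random bits per node thus lowers the order from $\Theta(n)$ to $\Theta(\log n)$. The trade-off is optimal, and it has a threshold: when the entropy is a small positive constant, the order remains $\Theta(n)$. The proof relies on a new bound on the search trees of graph isomorphism algorithms. This bound also shows that any graph with such attributes can be canonically labelled in expected polynomial time.

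## 1 Introduction

A neural network on graphs should not depend on how the nodes are numbered. Maron et al. (2019b) and Keriven and Peyré (2019) showed that this symmetry is compatible with universal approximation, provided that the hidden layers are tensors of unrestricted order. An order-$k$ tensor has $n^k$ entries, and both papers ask what can be approximated when $k$ is limited.

In the worst case the answer is discouraging: universality requires $k=\Omega(n)$, hence tensors with $n^{\Omega(n)}$ entries. The standard way around this is to attach random attributes to the nodes. If they are so rich that no two nodes share a value, all symmetries disappear and constant order is enough (Abboud et al., 2021).

This argument says nothing about attributes taken from a fixed finite set, such as noisy categorical features. Each value is then shared by a constant fraction of the nodes, and the graph may keep many symmetries. In this paper we determine the order that universality requires in that situation, with no assumption on the graph. For i.i.d. attributes with min-entropy $h$, the answer is as follows, where $c$ and $b_0$ are positive absolute constants.

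| Min-entropy per node | Smallest universal order |
|---|---|
| $0\le h\le c$ | $\Theta(n)$ |
| $h\ge b_0$ | $\Theta(1+(\log n)/h)$ |

In particular, $b_0$ bits per node bring the tensors down to quasi-polynomial size, and $\eta\log n$ bits bring them down to polynomial size, for any fixed $\eta>0$.

**Outline and contribution.** The rest of this section covers earlier work and notations. Section 2 contains our main result, the universality theorem for invariant and equivariant networks (Theorem 1), and its algorithmic counterpart (Theorem 2). Both follow from a bound on search trees (Theorem 3). Section 3 gives the matching lower bounds (Theorem 4). Complete proofs are in the appendices.

### 1.1 Previous works

**Networks of bounded order.** Deep networks of bounded order have the separation power of the Weisfeiler–Leman (WL) hierarchy, and they approximate the continuous functions that it allows (Maron et al., 2019c; Azizian and Lelarge, 2021; Geerts and Reutter, 2022). Order $n$ is sufficient for universality (Ravanbakhsh, 2020), and the graphs of Cai, Fürer and Immerman (1992) show that linear order is necessary. Logarithmic order is necessary and sufficient for the weaker task of separating graphs that differ in $\Omega(n^2)$ edges (Dahan et al., 2026; Pikhurko and Verbitsky, 2026). Here we require exact separation.

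**Random attributes.** Universality through symmetry breaking was studied by Murphy et al. (2019), Abboud et al. (2021) and Franks et al. (2021). Their constructions end up giving every node its own colour. Sato et al. (2021) use locally distinct values for local tasks on graphs of bounded degree. For a fixed number of random colours, Nerem et al. (2026) prove a negative result: on some Cai–Fürer–Immerman graphs, tests based on colour refinement need exponentially many trials. We know of no earlier sublinear upper bound on the order for arbitrary graphs with a fixed number of random colours.

**Smoothed analysis of isomorphism.** Canonical labelling is easy for almost all graphs (Babai, Erdős and Selkow, 1980), and takes quasi-polynomial time in the worst case (Babai, 2019). The closest work to ours is that of Anastos, Kwan and Moore (2025), who obtain polynomial time with high probability after randomly flipping $O(n)$ *edges* of an arbitrary graph. Like them, we use anticoncentration and a decomposition into components that goes back to Goldberg (1983) and Corneil and Goldberg (1984).

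### 1.2 Notations and definitions

**Graphs.** Logarithms are in base 2. A graph with $n$ nodes is a matrix $G\in\mathbb R^{n\times n}$, not necessarily symmetric. The *type* of a pair of nodes is
$$E(u,v)=(G_{uv},G_{vu},\mathbf 1_{u=v}).$$
Note that $E(u,v)$ determines $E(v,u)$. Node attributes form a vector $\chi\in\Sigma^n$, where $\Sigma\subset\mathbb R$ is a finite set. We fix $R\ge1$ and work on the compact set
$$\mathcal G=\{(G,\chi):\ n\le N,\ \|G\|_\infty\le R,\ \chi\in\Sigma^n\}.$$
A function on $\mathcal G$ with values in $\mathbb R^{n^\ell}$ is *equivariant* if it commutes with permutations of the nodes. The invariant case is $\ell=0$, signals on nodes correspond to $\ell=1$, and graph-valued outputs to $\ell=2$.

**Random attributes.** For an integer $b$, we say that $\chi$ is *$b$-random* if its entries are independent and none of them takes any value with probability more than $2^{-b}$. The entries may have different laws, and these laws may depend on $G$. The simplest example is $b$ fair bits per node. The min-entropy of a law $\mu$ is $-\log\max_a\mu(a)$.

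**Graph Neural Nets of order $k$.** By Maron et al. (2019a), equivariant linear operators between tensors have the form
$$F[X]_{\bar u}=\sum_{\bar w}\theta(\bar u,\bar w)\,X_{\bar w},\tag{1}$$
where $\theta$ depends only on which entries of the tuple $(\bar u,\bar w)$ are equal. Equivariant biases are described in the same way. The same parameters therefore make sense for every $n$.

A network is a finite sequence of tensors, called channels, that starts with $G$ and $\chi$. Each new channel is $\rho(\sum_sF_s[X_s]+B)$, where the $X_s$ are earlier channels, $B$ is an equivariant bias and $\rho$ acts entrywise. The output has the same form without $\rho$. We write $\mathcal N_k$ for the networks in which all tensors have order at most $k$, where $k\ge2$. Width and depth are unrestricted.

The function $\rho$ is continuous and not a polynomial. Perceptrons with one hidden layer are then dense in the continuous functions on any compact subset of $\mathbb R^p$ (Pinkus, 1999). In particular, they represent every function on a finite set exactly.

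## 2 The case of sufficiently random attributes

Let $b_0=2^{14}$. We have made no attempt to optimize the constants. Our main result is the following.

**Theorem 1.** *Let $b\ge b_0$, $0<\delta<1$ and*
$$k\ \ge\ \ell+4+\frac{2^{11}}{b}\log\frac{N^4}{\delta}.$$
*For every continuous equivariant function $f$ on $\mathcal G$ with outputs of order $\ell$, and every $\varepsilon>0$, there is $\Phi\in\mathcal N_k$ with the following property. For every graph $G$ with $n\le N$ nodes and $\|G\|_\infty\le R$, and every $b$-random $\chi\in\Sigma^n$,*
$$\mathbb P\big(\|\Phi(G,\chi)-f(G,\chi)\|_\infty\le\varepsilon\big)\ge1-\delta.$$

When $f$ does not depend on $\chi$, this is a universality theorem for networks with random features. When $\chi$ is part of the data, it says that a constant amount of noise per node destroys every instance that requires more than logarithmic order. The order does not depend on $f$ or $\varepsilon$, and one set of parameters serves all sizes up to $N$.

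Only polynomially many of the $n^k$ tuples matter in the proof, and this yields an algorithm. A *canonical labelling* reorders the nodes in such a way that isomorphic inputs become equal.

**Theorem 2.** *There is a deterministic algorithm that computes a canonical labelling of every attributed graph $(G,\chi)$. If $G$ is arbitrary and $\chi$ is $b_0$-random, its expected running time is $n^{O(1)}$, counting a comparison of weights or attributes as one step.*

Applying an ordinary perceptron after this labelling gives an exactly invariant, though discontinuous, universal model with polynomial expected overhead. The theorem concerns the pair $(G,\chi)$, and does not test isomorphism of the underlying graphs.

**Comparison with (Anastos et al., 2025).** Their perturbation flips each pair of nodes with probability at least $100/n$. It has entropy of order at least $\log n$ per node, and their proof first shows that many nodes receive unique colours. Our perturbation has constant entropy per node and leaves the edges untouched. It may leave almost all nodes indistinguishable from others, for instance when $G$ consists of many copies of a small graph. The two noise models are different, and neither theorem contains the other.

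### 2.1 Sketch of proof of Theorem 1: search trees have short branches

Fix $(G,\chi)$. We describe a procedure that singles out nodes one at a time, and treats independent parts of the graph separately.

**Positions.** A *position* is a nonempty set $U\subset[n]$ with a labelling $\kappa$ of its nodes. The classes of equal labels are called *cells*. We require that:

- **(P1)** $\chi$ is constant on each cell;
- **(P2)** for every $z\notin U$, the function $E(\cdot,z)$ is constant on each cell.

For example, $([n],\chi)$ is a position. A position is *equitable* if, for all cells $X,Z$ and every type $a$, the number of $z\in Z$ with $E(x,z)=a$ is the same for all $x\in X$. The type $a$ then has the same proportion in every row and every column of $X\times Z$. We call this proportion its *density*.

In an equitable position, $x\in X$ and $z\in Z$ are *linked* if $E(x,z)$ has density at most $1/2$ in $X\times Z$. This defines an undirected *link graph* on $U$, with loops allowed. All unlinked pairs of $X\times Z$ have the same type, the *majority type*. A node that is alone in its cell is linked to nothing. Up to the treatment of ties, this is the disparity graph of Anastos et al. (2025).

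**Operations.** Three operations turn a position into another.

- *Refine.* Replace $\kappa(y)$ by the pair formed by $\kappa(y)$ and the multiset $\{\!\{(E(y,z),\kappa(z)):z\in U\}\!\}$, and repeat $n$ times. The result is equitable.
- *Split.* Restrict an equitable position to a connected component of its link graph. The discarded nodes see the component through majority types only. So (P2) holds, and the result is again equitable.
- *Individualize $v\in U$.* Replace $\kappa(y)$ by $(\kappa(y),\mathbf 1_{y=v})$.

Splitting changes the densities, so a component may split again. By refining and splitting repeatedly, we partition any position into *pieces*, which are equitable and have a connected link graph. A piece is *non-trivial* if it has at least two nodes. All its cells then have at least two nodes.

**Branches.** A *branch* is a sequence of non-trivial pieces $(U_t,\kappa_t)$ for $0\le t\le L$, each with a cell $Y_t$ and a node $v_t\in Y_t$, such that for $t<L$:

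- $(U_{t+1},\kappa_{t+1})$ is a piece of the position obtained from $(U_t,\kappa_t)$ by individualizing $v_t$;
- $Y_{t+1}$ contains a node of $U_{t+1}$ that is nearest to $v_t$ in the link graph of $(U_t,\kappa_t)$.

The first piece may come from any position. The *weight* of the branch is $\sum_{t=1}^L\log|Y_t|$, which is at least $L$. Let $\Lambda(G,\chi)$ be the largest weight of a branch, or $0$ if there is none.

**Theorem 3 (Short branches).** *For every graph $G$ with $n$ nodes, every $b$-random $\chi$ with $b\ge b_0$, and every $s\ge0$,*
$$\mathbb P\big(\Lambda(G,\chi)>s\big)\le n^4\,2^{-bs/2048}.$$

The proof is in Appendix B. Its starting point is that two nodes $x,x'$ of one cell force a coincidence among the attributes. On the set $\Delta$ of nodes that distinguish $x$ from $x'$, the attributes must be exactly balanced. This has probability $|\Delta|^{-\Omega(b)}$.

A union bound over all branches is not available, since the cells depend on $\chi$. Instead, we walk *backwards* along a branch and build a sequence of quadruples of nodes, each contained in the sets $\Delta$ of the previous one. Read forwards, this sequence can be described from $G$ alone, with $O(\log|\Delta|)$ bits per step. The rule that defines $Y_{t+1}$ ensures that the coincidences do not overlap too much. For large $b$, their improbability outweighs the length of the description.

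**Separation of points.** Say that $(G,\chi)$ is *identified at order $k$* if the following holds for all $\bar u\in[n]^\ell$, all $(H,\xi)\in\mathcal G$ and all $\ell$-tuples $\bar u'$ of nodes of $H$. If $\Phi(G,\chi)_{\bar u}=\Phi(H,\xi)_{\bar u'}$ for every $\Phi\in\mathcal N_k$ with outputs of order $\ell$, then some isomorphism from $(G,\chi)$ to $(H,\xi)$ maps $\bar u$ to $\bar u'$.

**Lemma 1.** *If $k\ge\ell+4+\Lambda(G,\chi)$ or $k\ge\ell+4+n$, then $(G,\chi)$ is identified at order $k$.*

**End of the proof.** The identified inputs need not form a compact set, so the Stone–Weierstrass theorem does not apply directly. We use the following substitute.

**Lemma 2.** *For every continuous equivariant $f$, every $\varepsilon>0$ and every $k\ge\max(2,\ell)$, there is $\Phi\in\mathcal N_k$ with the following property. Each graph $G$ has a companion $G_0$, with the same number of nodes, such that $\|\Phi(G,\chi)-f(G,\chi)\|_\infty\le\varepsilon$ whenever $(G_0,\chi)$ is identified at order $k$.*

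Both lemmas are proved in Appendix A.1. Apply Theorem 3 to $G_0$ with $s=2^{11}\log(N^4/\delta)/b$. By Lemma 1, $(G_0,\chi)$ is identified with probability at least $1-\delta$, and Theorem 1 follows. Theorem 2 is obtained by exploring all branches, as detailed in Appendix A.1.3.

## 3 The case of small order or small entropy

We now show that the order in Theorem 1 is optimal up to a constant factor, and that some lower bound on $b$ is necessary.

**Theorem 4.** *There is $c>0$ such that the following holds for all large $n$. Let the attributes be i.i.d. with min-entropy $h$, and assume that*
$$\text{(i)}\ \ k\le\frac{c\log n}{\max(h,1)}\qquad\text{or}\qquad\text{(ii)}\ \ h\le c\ \text{ and }\ k\le cn.$$
*Then there is a continuous invariant function $f$ of $G$ such that, for every invariant $\Phi\in\mathcal N_k$, some simple graph $G$ with $n$ nodes satisfies*
$$\mathbb P\big(|\Phi(G,\chi)-f(G)|\ge1/2\big)\ge0.4.$$

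With $\delta=1/3$, Theorems 1 and 4 give the table of the introduction. The upper bound in its first line follows from Lemmas 1 and 2.

### 3.1 Sketch of proof of Theorem 4

We use the construction of Cai, Fürer and Immerman (1992) in the form given by Fürer (2001). Nerem et al. (2026) use graphs of this family against colour refinement with random colours.

There is $\gamma>0$ such that, for every large even $m$, some connected 3-regular graph $B$ on $m$ vertices has the following property. Deleting at most $\gamma m$ vertices always leaves a *large component*, which contains at least $90\%$ of the edges of $B$. Indeed, random 3-regular graphs have edge expansion bounded below by a positive constant (Bollobás, 1988).

For $\tau\in\mathbb F_2^{E(B)}$, define a graph $X(\tau)$ as follows. Its nodes are the pairs $(i,a)$, where $i$ is a vertex of $B$ and $a$ assigns bits with even sum to the three edges at $i$. The four nodes with a given $i$ form a *gadget*. Nodes $(i,a)$ and $(j,a')$ are adjacent when $e=ij$ is an edge of $B$ and $a_e+a'_e=\tau_e$. We call $X(\mathbf 1_e)$ the *twisted* version of $X(0)$.

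**Lemma 3.** *The graphs $X(\mathbf 1_e)$ are all isomorphic, and they receive strictly fewer homomorphisms from $B$ than $X(0)$ does.*

**Lemma 4.** *Let $S$ be a set of at most $\gamma m/2$ vertices of $B$, and let $e$ be an edge of the large component of $B-S$. Let $G$ and $G'$ be the disjoint unions of one fixed graph with $X(0)$ and with $X(\mathbf 1_e)$. If $\chi$ is constant on each gadget outside $S$, then $\Phi(G,\chi)=\Phi(G',\chi)$ for every invariant network of order $k\le\gamma m/4$.*

For (i), we take many small copies of $X(0)$, one of which is likely to have constant attributes. For (ii), we take one large copy, in which few gadgets have non-constant attributes. The details are in Appendix A.2.

## 4 Conclusion

Above a constant entropy threshold, the product of the tensor order and the number of random bits per node that universality requires is $\Theta(\log n)$, until the order becomes constant. The linear lower bound on the order therefore does not survive a sufficiently large constant amount of noise per node.

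The result is asymptotic: our value of $b_0$ is far too large for practice, and Theorem 1 does not bound width or depth. We have not located the threshold between $c$ and $b_0$. In particular, we do not know whether one fair bit per node is enough. The case of hypergraph inputs is also open.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. *STOC*, 2025. arXiv:2410.06095.
- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
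- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
- D. Corneil, M. Goldberg. A non-factorial algorithm for canonical numbering of a graph. *J. Algorithms*, 1984.
- A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- B. J. Franks, M. Anders, M. Kloft, P. Schweitzer. A systematic approach to random data augmentation on graph neural networks. arXiv:2112.04314, 2021.
- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- M. Goldberg. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Appl. Math.*, 1983.
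- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
- N. Keriven, G. Peyré. Universal invariant and equivariant graph neural networks. *NeurIPS*, 2019.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019a.
- H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. *ICML*, 2019b.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019c.
- R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574, 2026.
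- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

## A Proofs

### A.1 Upper bounds

#### A.1.1 Proof of Lemma 1

Fix $(G,\chi)$ and $(H,\xi)$. For tuples of equal length at most $k$, each taken in either graph, write $\bar v\equiv\bar v'$ if all networks of $\mathcal N_k$ with outputs of that order agree on them. This relation has two properties.

**(a)** If $\bar v\equiv\bar v'$, then corresponding subtuples are equivalent, and corresponding attributes and pair types are equal. This holds because repeating a tensor along new indices is an operator of the form (1), and equality of indices is a bias.

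**(b)** If $\bar v\equiv\bar v'$ have length less than $k$, there is a bijection $z\mapsto z'$ between the nodes such that $(\bar v,z)\equiv(\bar v',z')$ for all $z$. To see this, note that there are finitely many tuples, so finitely many networks separate the classes of $\equiv$. One more layer computes the indicator of any class exactly. Summing it over the last index shows that $\bar v$ and $\bar v'$ have equally many extensions in that class.

Suppose that $\bar u\equiv\bar u'$. By (b), both graphs have $n$ nodes. From now on, all tuples are implicitly prefixed by $\bar u$ or $\bar u'$.

*Positions attached to tuples.* Let $\pi(\emptyset)$ be the position on all nodes in which the label of $z$ records its attribute and which entries of $\bar u$ equal $z$. Given $\pi(\bar v)$ and one of its nodes $x$, put $\pi_0(\bar v;x)=\pi(\bar v)$. Let $\pi_{j+1}(\bar v;x)$ be the component of $x$ in the refinement of $\pi_j(\bar v;x)$. Then $\pi_n(\bar v;x)$ is the piece containing $x$. Let $\pi(\bar v,x)$ be this piece with $x$ individualized. Note that $\pi_j(\bar v;y)=\pi_j(\bar v;x)$ for every node $y$ of $\pi_j(\bar v;x)$. Define the same objects in $H$, and give the label $\perp$ to nodes outside a position.

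We claim that, if $\ell+|\bar v|+3\le k$ and $(\bar v,x,y)\equiv(\bar v',x',y')$, then
$$y\text{ has the same label in }\pi_j(\bar v;x)\text{ as }y'\text{ has in }\pi_j(\bar v';x').\tag{2}$$
We argue by induction over the operations. If the claim holds for the current labels, then (a) and (b) show that $y$ and $y'$ have the same multiset $\{\!\{(E(y,z),\kappa(z))\}\!\}$. So the claim survives a round of refinement. Whether $y$ is linked to $z$ is determined by this multiset, $E(y,z)$ and $\kappa(z)$. By (b) and induction on $r$, the node $y$ is within distance $r$ of $x$ in the link graph exactly when $y'$ is within distance $r$ of $x'$. So the claim survives splitting. It survives individualization by (a).

*Height.* A position has *height* $0$ if all its pieces are single nodes. It has height at most $s$ if each non-trivial piece has a node whose individualization gives a position of height at most $s-1$. The height of $\pi(\emptyset)$ is at most $n$. It is also at most $\lfloor\Lambda(G,\chi)\rfloor+1$, because always choosing a node nearest to the previous choice produces a branch.

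We prove the following by induction on $s$. If $\bar v\equiv\bar v'$, the height of $\pi(\bar v)$ is at most $s$, and $\ell+|\bar v|+s+3\le k$, then $\pi(\bar v)\cong\pi(\bar v')$. Here an isomorphism must preserve labels and pair types. The case $\bar v=\emptyset$ is the lemma.

By (b), it is enough to show that $(\bar v,x)\equiv(\bar v',x')$ implies $\pi_j(\bar v;x)\cong\pi_j(\bar v';x')$. We use downward induction on $j$.

Let $j=n$. If the piece of $x$ is a single node, so is that of $x'$, by (b) and (2), and the two are isomorphic. Otherwise, choose in it a node $y$ that lowers the height. Choose $y'$ with $(\bar v,x,y)\equiv(\bar v',x',y')$. Then $y'$ lies in the piece of $x'$, and $(\bar v,y)\equiv(\bar v',y')$. By induction on $s$, the individualized pieces are isomorphic, hence so are the pieces.

Let $j<n$. The bijection $y\mapsto y'$ that (b) gives for $(\bar v,x)$ and $(\bar v',x')$ matches the nodes of $\pi_j(\bar v;x)$ with those of $\pi_j(\bar v';x')$. After refinement, the components of $y$ and $y'$ are $\pi_{j+1}(\bar v;y)$ and $\pi_{j+1}(\bar v';y')$, which are isomorphic. Each isomorphism class of components thus covers equally many nodes on both sides, and so occurs equally often.

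Match the components accordingly and take the union of the isomorphisms. A pair of nodes in different components has the majority type of its two cells. This type is the same on both sides, because $y$ and $y'$ have the same refined label and the same multiset. The union is therefore an isomorphism. ∎

#### A.1.2 Proof of Lemma 2

View $f$ and the networks as continuous real functions on the compact space of triples $p=(G,\chi,\bar u)$. Call $p$ *good* if $(G,\chi)$ is identified at order $k$.

Let $p$ be good. Every point of the compact set $\{p':|f(p')-f(p)|\ge\varepsilon/2\}$ is separated from $p$ by some network. So there is a finite vector of networks $h_p$ such that, after rescaling,
$$\|h_p(p')-h_p(p)\|<2\ \Longrightarrow\ |f(p')-f(p)|<\varepsilon/2.$$
Put $\varphi_p=\max(0,2-\|h_p-h_p(p)\|)$.

Each graph $G_0$ belongs to finitely many good triples $p=(G_0,\chi,\bar u)$. It therefore has a neighbourhood of graphs $G$ on which $\varphi_p(G,\chi,\bar u)>1$ for all of them. Cover the graphs by finitely many such neighbourhoods, and let $P$ be the set of good triples of their centres. Define
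$$g=\frac{\sum_{p\in P}f(p)\,\varphi_p}{\max\big(1,\sum_{p\in P}\varphi_p\big)}.$$
Let the companion of $G$ be the centre $G_0$ of a neighbourhood containing it. If $(G_0,\chi)$ is identified, then $g(G,\chi,\bar u)$ is a convex combination of numbers within $\varepsilon/2$ of $f(G,\chi,\bar u)$. Finally, $g$ is a continuous function of finitely many network outputs. One more layer approximates it uniformly within $\varepsilon/2$. ∎

#### A.1.3 Proof of Theorem 2

We keep labels short by replacing them, after each round or individualization, with their ranks in lexicographic order. The *code* of an ordering of a position consists of its labels and its matrix of pair types, written in that order. Starting from $([n],\chi)$, the algorithm refines the current position and then acts as follows.

1. If there is one node, return it.
2. If the link graph is disconnected, order each component recursively, sort the components by their codes, and concatenate.
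3. Otherwise the position is a non-trivial piece. Let $Y$ be its first cell containing one of its nodes nearest to the last individualized node, in the link graph of the parent piece. If there is no parent piece, let $Y$ be the first cell. For each $v\in Y$, individualize $v$ and recurse. Return an ordering with the smallest code.

All choices commute with isomorphisms, except for the breaking of ties between equal codes. Ties do not affect the resulting code. In step 2 this is because the types between components are majority types, which are determined by the labels. Isomorphic inputs therefore receive equal codes.

Fix a node $z$. The visited non-trivial pieces that contain $z$ form a tree, in which a piece has at most $|Y|$ children. Every path from the root is a branch, so the product of the sizes $|Y|$ along it is at most $n2^\Lambda$. Each level of the tree thus has at most $n2^\Lambda$ elements, and there are at most $n$ levels. Summing over $z$, the running time is $n^{O(1)}2^\Lambda$. Theorem 3 gives $\mathbb P(2^\Lambda>t)\le n^4t^{-8}$ for $t\ge1$, hence
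$$\mathbb E\,2^\Lambda\le\sqrt n+\int_{\sqrt n}^\infty n^4t^{-8}\,dt=\tfrac87\sqrt n.\qquad∎$$

### A.2 Lower bounds

A *shift* $y$ assigns to each vertex $i$ of $B$ a vector $y_i$ of bits with even sum on the edges at $i$. It defines the permutation $\sigma_y(i,a)=(i,a+y_i)$. This is an isomorphism from $X(\tau)$ to $X(\tau+\partial y)$, where $(\partial y)_e=(y_i)_e+(y_j)_e$ for $e=ij$. If edges $e'$ and $e''$ meet at $i$, a shift supported at $i$ has $\partial y=\mathbf 1_{e'}+\mathbf 1_{e''}$. So a twist can be moved along any path.

#### A.2.1 Proof of Lemma 3

The first claim holds because $B$ is connected. For the second, we follow Roberson (2022). A homomorphism $B\to X(\tau)$ consists of a homomorphism $\psi:B\to B$ and a solution of a linear system over $\mathbb F_2$. The left-hand side of this system depends only on $\psi$, and the system is homogeneous when $\tau=0$. So $\tau=0$ maximizes the number of solutions for every $\psi$. When $\psi$ is the identity, adding all equations gives $0=\sum_e\tau_e$, which fails for $\tau=\mathbf 1_e$. ∎

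#### A.2.2 Proof of Lemma 4

Extend each $\sigma_y$ by the identity outside the gadgets. For a tuple $\bar u$ of length at most $2k$, delete from $B$ the set $S$ and the vertices whose gadgets meet $\bar u$. Let $K(\bar u)$ be the large component of what remains. Say that $\bar u$ in $G$ *corresponds* to $\sigma_y(\bar u)$ in $G'$ if $y$ vanishes on $S$ and $\partial y=\mathbf 1_e+\mathbf 1_{e'}$ for some edge $e'$ of $K(\bar u)$.

The empty tuples correspond, with $y=0$. Subtuples of corresponding tuples correspond. Corresponding tuples have the same equalities, attributes and adjacencies.

Let $\bar u$ correspond to $\bar u'$, with length at most $k$, and let $j\le k$. Group the $j$-tuples $\bar w$ according to the gadget, if any, that contains each entry. For each group, move $e'$ inside $K(\bar u)$ to an edge of $K(\bar u,\bar w)$. This changes $y$ only on $K(\bar u)$, so $\bar u$ is still mapped to $\bar u'$, and the group is mapped onto itself. We obtain a bijection $\bar w\mapsto\bar w'$ such that $(\bar u,\bar w)$ corresponds to $(\bar u',\bar w')$.

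By (1) and induction, every channel, and then the output, takes equal values at corresponding tuples. ∎

#### A.2.3 Proof of Theorem 4

(i) Take the smallest admissible $m\ge4k/\gamma$, so that $m=O(k)$. Let $G$ consist of $\lfloor n/4m\rfloor$ disjoint copies of $X(0)$, padded with isolated nodes. Twist each copy at a fixed edge, independently with probability $1/2$. By Lemma 3, the number of twisted copies is an affine function of the number of homomorphisms $B\to G$, which is an invariant polynomial of $G$. Its parity therefore extends to a continuous invariant function $f$.

For small $c$, there are at least $n/\log n$ copies, and each has constant attributes with probability at least $2^{-4mh}\ge n^{-1/2}$. For large $n$, some copy has constant attributes with probability at least $0.9$. Changing the twist of the first such copy changes $f$ by $1$. By Lemma 4 with $S=\emptyset$, it does not change $\Phi$. Hence the error is at least $1/2$ with probability at least $0.45$ over the twists and $\chi$. Some fixed choice of twists does as badly.

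(ii) Take the largest even $m\le n/4$ and one copy, padded with isolated nodes. Let $f$ be $0$ on the untwisted graph and $1$ on the twisted ones, as above. Let $S$ be the set of vertices whose gadgets have non-constant attributes. Then $\mathbb E|S|\le4(1-2^{-h})m\le4hm$. For small $c$, we have $k\le\gamma m/4$, and $|S|\le\gamma m/2$ with probability at least $0.95$.

By averaging, there is a fixed edge $e$ such that, with probability at least $0.85$, this bound holds and $e$ lies in the large component of $B-S$. In that event, $\Phi$ takes the same value on the two graphs, by Lemma 4. On one of them, the error is at least $1/2$ with probability at least $0.425$. ∎

## B Short branches: proof of Theorem 3

Fix $G$. We write
$$\lambda(m)=\log(1+m),\qquad\Delta(x,x')=\{z\in[n]:E(x,z)\ne E(x',z)\}.$$

### B.1 Two nodes in one cell

**Lemma 5.** *Let $x$ belong to a cell $X$ of an equitable position $(U,\kappa)$.*

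1. *If $x$ is linked to $y$, and $y'$ lies in the cell of $y$, then $y,y'\in\Delta(x,x')$ for some $x'\in X$.*
2. *If $x$ is linked to every node of a set $Y$, then $|\Delta(x,x')\cap Y|\ge|Y|/2$ for some $x'\in X$.*
3. *Let $x'\in X$, let $A\subset[n]$ be such that $A\cap U$ is a union of cells, and put $W=\Delta(x,x')\cap A$. Then*
$$\{\!\{(E(x,z),\chi_z):z\in W\}\!\}=\{\!\{(E(x',z),\chi_z):z\in W\}\!\}.\tag{3}$$
*Moreover, at least half of the nodes of $W$ are linked to $x$, and $E(x,\cdot)$ takes no value on more than half of $W$.*

*Proof.* 1. The densities of $E(x,y)$ and $E(x,y')$ add up to at most $1$. This is clear if the two types differ, and if they are equal it holds because $x$ is linked to $y$. Hence the sets
$$\{x'\in X:E(x',y)=E(x,y)\},\qquad\{x'\in X:E(x',y')=E(x,y')\}$$
have total size at most $|X|$. Both contain $x$, so some $x'\in X$ lies in neither.

2\. For a uniformly random $x'\in X$, each $y\in Y$ belongs to $\Delta(x,x')$ with probability at least $1/2$.

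3\. By (P2), $W\subset U$. In each cell, $E(x,\cdot)$ and $E(x',\cdot)$ take every value equally often. This remains true after removing the nodes on which they agree. With (P1), we get (3).

The same count shows that $x$ and $x'$ are linked to equally many nodes of $W$. Every node of $W$ is linked to at least one of them, since two different types cannot both have density above $1/2$.

Finally, for a type $a$, the subsets of $W$ on which $E(x,\cdot)=a$ and on which $E(x',\cdot)=a$ are disjoint and have the same size. ∎

### B.2 Trails

The next definitions involve only $G$. Consider quadruples of nodes
$$T_i=(x_i,x_i^1,x_i^2,x_i^3),\qquad1\le i\le M,$$
where some of the indices $i$ are marked as *final*. Let $\mathcal A_i$ be the partition of $[n]$ in which $z$ and $z'$ are in the same class when $E(x_h,z)=E(x_h,z')$ for all final $h<i$.

For $A\in\mathcal A_i$, let $W_{i,A}$ be the largest of the three sets $\Delta(x_i,x_i^r)\cap A$, taking the smallest $r$ in case of a tie. Let $\mathcal W$ be the family of nonempty sets $W_{i,A}$, indexed by $(i,A)$. Put
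$$\omega_i=\sum_{A\in\mathcal A_i}\lambda(|W_{i,A}|),\qquad\omega=\sum_{i=1}^M\omega_i.$$

The marked sequence is a *trail* if $\omega_i\ge1$ for all $i$ and, for $i<M$, all entries of $T_{i+1}$ lie in $\bigcup_r\Delta(x_i,x_i^r)$.

Let $\mathcal W_j$ be the subfamily of sets with $2^j\le|W|<2^{j+1}$, and let $\Omega_j$ be their union. The trail is *spread* if
$$2^j\,|\mathcal W_j|\le8\,|\Omega_j|\qquad\text{for all }j\ge0.\tag{4}$$
Finally, we say that $\chi$ *balances* the trail if (3) holds for every $W_{i,A}$, with $x=x_i$ and with $x'$ the node $x_i^r$ that defines $W_{i,A}$.

We show that there are few trails, that a spread trail is rarely balanced, and that every branch yields a spread balanced trail.

**Lemma 6.** *The sum of $2^{-13\omega}$ over all trails is at most $n^4$.*

*Proof.* Let $Q_M$ be the sum of $2^{-13(\omega_1+\dots+\omega_{M-1})}$ over trails of length $M$. Then $Q_1\le2n^4$. To extend a trail of length $M$, we choose a mark and four nodes from a set of size at most
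$$3\sum_A|W_{M,A}|\le3\prod_A(1+|W_{M,A}|)=3\cdot2^{\omega_M}.$$
There are thus at most $162\cdot2^{4\omega_M}$ extensions, and they leave $\omega_1,\dots,\omega_M$ unchanged. Since $\omega_M\ge1$, we get $Q_{M+1}\le162\cdot2^{-9}Q_M\le Q_M/2$. The sum in the lemma is at most $2^{-13}\sum_MQ_M\le n^4$. ∎

**Lemma 7.** *A $b$-random $\chi$ balances a given spread trail with probability at most $2^{-b\omega/512}$.*

*Proof.* List the members of $\mathcal W$ by increasing size. For each $W$, let $W^\circ$ be the set of its nodes that belong to no earlier member. We reveal $\chi$ on these sets in order.

Consider $W$, with its defining nodes $x,x'$. For a set $\Gamma$ of types, put
$$s_z=\mathbf 1_\Gamma(E(x,z))-\mathbf 1_\Gamma(E(x',z))\in\{-1,0,1\}.$$
For a uniformly random $\Gamma$, each $z\in W$ has $s_z\ne0$ with probability $1/2$. Fix $\Gamma$ such that this holds on at least half of $W^\circ$. Equation (3) implies $\sum_{z\in W}s_z\mathbf e_{\chi_z}=0$, where $(\mathbf e_a)_{a\in\Sigma}$ is the standard basis of $\mathbb Z^\Sigma$. By Lemma 9 in Appendix C, the probability of this event, given the attributes revealed so far, is at most
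$$(1+|W^\circ|/2)^{-b/4}\le(1+|W^\circ|)^{-b/8}.$$
The earlier events depend only on the revealed attributes, so these bounds multiply. It remains to prove that $\omega\le64\sum_W\lambda(|W^\circ|)$.

For $z\in\bigcup_j\Omega_j$, let $j(z)$ be the least $j$ with $z\in\Omega_j$. If $z\in W^\circ$, then $W\in\mathcal W_{j(z)}$, so $|W^\circ|\le2^{j(z)+1}-1$. The ratio $\lambda(m)/m$ is decreasing, and therefore
$$\sum_W\lambda(|W^\circ|)\ge\sum_z\frac{j(z)+1}{2^{j(z)+1}}.$$
On the other hand, (4) gives
$$\omega\le\sum_j(j+1)|\mathcal W_j|\le8\sum_z\sum_{j\ge j(z)}\frac{j+1}{2^j}=8\sum_z\frac{2j(z)+4}{2^{j(z)}}\le64\sum_z\frac{j(z)+1}{2^{j(z)+1}}.\qquad∎$$

### B.3 From a branch to a trail

**Lemma 8.** *If $(G,\chi)$ has a branch of weight $w>0$, then $\chi$ balances a spread trail with $\omega\ge w/2$.*

*Proof.* Let $(U_t,\kappa_t,Y_t,v_t)_{0\le t\le L}$ be the branch. We refer to $(U_t,\kappa_t)$ as position $t$.

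*Step 1: the nodes $x_i$.* Let $t<L$. We have $v_t\notin U_{t+1}$, since an individualized node forms a piece by itself. In the link graph of position $t$, take a shortest path
$$v_t=z_0,\ z_1,\ \dots,\ z_d,\ y$$
from $v_t$ to $U_{t+1}$, with $y\in Y_{t+1}$. The nodes $z_0,\dots,z_d$ lie outside $U_{t+1}$. By (P2), $E(z_d,\cdot)$ is constant on $Y_{t+1}$. This set lies within one cell of position $t$, so $z_d$ is linked to *every* node of $Y_{t+1}$, including $v_{t+1}$.

Concatenate the sequences $z_0,\dots,z_d$ for $t=0,\dots,L-1$ into $x_1,\dots,x_M$. Let $t(i)$ be the stage $t$ that $x_i$ comes from, and mark the last index of each stage as final. Put $x_{M+1}=v_L$. Then $x_i$ is linked to $x_{i+1}$ in position $t(i)$, for every $i\le M$.

*Step 2: the nodes $x_i^r$.* We choose them backwards, in the cell of $x_i$ in position $t(i)$. We start from the auxiliary quadruple $T_{M+1}=(v_L,v_L,v_L,v_L)$.

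If $i$ is not final, Lemma 5.1 gives, for each $r$, a node $x_i^r$ with $x_{i+1},x_{i+1}^r\in\Delta(x_i,x_i^r)$.

If $i$ is final, the four entries of $T_{i+1}$ lie in $Y_{t(i)+1}$, so they are all linked to $x_i$. By Lemma 5.1, we can choose $x_i^1$ so that $\Delta(x_i,x_i^1)$ contains the first two, and $x_i^2$ so that $\Delta(x_i,x_i^2)$ contains the last two. By Lemma 5.2, we can choose $x_i^3$ so that $\Delta(x_i,x_i^3)$ contains at least half of $Y_{t(i)+1}$.

In both cases $\Delta(x_i,x_i^1)\ne\emptyset$, so $\omega_i\ge1$. Thus $T_1,\dots,T_M$ is a trail.

*Step 3: balance and weight.* If $h<i$ is final, then $x_h\notin U_{t(i)}$. By (P2), each cell of position $t(i)$ therefore lies in one class of $\mathcal A_i$. So Lemma 5.3 applies to every $W_{i,A}$, and $\chi$ balances the trail.

For final $i$, the set $Y=Y_{t(i)+1}$ lies in one class $A$, and $|W_{i,A}|\ge|Y|/2$. Hence $2\omega_i\ge2\log(1+|Y|/2)\ge\log|Y|$. Summing over the final indices gives $2\omega\ge w$.

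*Step 4: the trail is spread.* Fix $j$ and put $m=2^j$. Let $n_1$ and $n_2$ be the numbers of members $W_{i,A}$ of $\mathcal W_j$ with $i$ non-final and final, respectively.

First let $i$ be non-final, with $t=t(i)$. By Lemma 5.3, at least $m/2$ nodes of $W_{i,A}$ are linked to $x_i$ in position $t$. Such a node $z$ is within distance $d$ of $v_t$, whereas $U_{t+1}$ is at distance $d+1$. So $z\in U_t\setminus U_{t+1}$, and $z$ determines $t$. Moreover, $z$ is linked to at most three nodes of a shortest path, and for each $i$ it lies in only one class $A$. Every node is therefore counted at most three times, which gives
$$n_1\,m/2\le3\,|\Omega_j|.$$

For the final indices, consider the potential
$$\Psi(\mathcal A)=\sum_{A\in\mathcal A}\min\big(|A\cap\Omega_j|,\ m/2\big).$$
It lies between $0$ and $|\Omega_j|$, and it does not decrease when the partition is refined. After a final index $i$, each class $A\in\mathcal A_i$ is divided according to $E(x_i,\cdot)$. We include this division for $i=M$.

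Suppose that $W=W_{i,A}$ belongs to $\mathcal W_j$, and let $w_a$ be the number of its nodes $z$ with $E(x_i,z)=a$. By Lemma 5.3, $w_a\le|W|/2$. Since also $m\le|W|$, we have $\min(w_a,m/2)\ge w_am/|W|$. The parts of $A$ thus contribute at least $m$ to $\Psi$, whereas $A$ contributed at most $m/2$. Hence
$$n_2\,m/2\le|\Omega_j|.$$

Adding the two bounds gives $m(n_1+n_2)\le8|\Omega_j|$, which is (4). ∎

**Proof of Theorem 3.** If $\Lambda(G,\chi)>s$, then by Lemma 8, $\chi$ balances a spread trail with $\omega>s/2$. The set of spread trails depends only on $G$. For $b\ge2^{14}$ we have $b/512\ge13+b/1024$. Lemmas 7 and 6 now give
$$\mathbb P(\Lambda>s)\le\sum_{\substack{\text{spread trails}\\ \omega>s/2}}2^{-b\omega/512}\le2^{-bs/2048}\sum_{\text{trails}}2^{-13\omega}\le n^4\,2^{-bs/2048}.\qquad∎$$

## C Additional technical lemma

The following anticoncentration bound was used in Lemma 7. Its proof combines two standard tools: the reduction to uniform sources (Chor and Goldreich, 1988) and the Fourier method (Halász, 1977).

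**Lemma 9.** *Let $(\chi_1,\dots,\chi_m)$ be $b$-random, and let $s_1,\dots,s_m\in\{-1,1\}$. For every $v\in\mathbb Z^\Sigma$,*
$$\mathbb P\Big(\sum_{z=1}^ms_z\,\mathbf e_{\chi_z}=v\Big)\le(1+m)^{-b/4}.$$

*Proof.* The cases $m\le1$ are immediate, so let $m\ge2$. Put $q=2^b$ and $r=\lfloor m/2\rfloor$.

The laws on $\Sigma$ with all atoms at most $1/q$ form a polytope whose vertices are the uniform laws on $q$ points. We may therefore assume that each $\chi_z$ is uniform on its own set of $q$ values.

Let $\phi(\theta)=q^{-1}\sum_{a=1}^qe^{i\theta_a}$, with $\theta$ uniform on $[0,2\pi]^q$. Up to a choice of coordinates, the characteristic function of $s_z\mathbf e_{\chi_z}$ has modulus $|\phi|$. By Fourier inversion and Hölder's inequality, the probability in the lemma is at most
$$\mathbb E|\phi|^m\le\mathbb E|\phi|^{2r}.$$

The last quantity is the probability that two independent samples of $r$ uniform elements of $\{0,1\}^b$ are equal as multisets. In that event, the two samples have the same number of ones in each of the $b$ coordinates. These $b$ conditions are independent, and each has probability $\binom{2r}{r}4^{-r}\le(2r+1)^{-1/2}$. Since $(2r+1)^2\ge1+m$, the result follows. ∎
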